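# The Kantorovich measure and the optimal number of backsolves in interior point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra's path following algorithm for monotone linear complementarity problems keeps the Kantorovich measure of proximity below $1/2$, so that one factorization and a bounded number of backsolves restore centrality. We determine the cost of restoring centrality when the measure has a large value $\kappa_2\le\sqrt n/2$, where $n$ is the dimension. The data are accessed only through backsolves and matrix-vector products, and all other computation is free. With $k\le\log_2\log_2\kappa_2$ factorizations at adaptively chosen points, the optimal number of backsolves for deterministic methods is of order
$$\kappa_2\,(\kappa_2\log\kappa_2)^{1/(2^{k+1}-1)}.$$
Thus recentering after the path parameter is halved takes $\Theta(n^{2/3}\log^{1/3}n)$ backsolves with one factorization and $\Theta(n^{4/7}\log^{1/7}n)$ with two. For one factorization at the current point, the lower bound also holds for randomized methods and for linear programs in standard form.

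**Key words.** Linear complementarity problem – Interior point algorithm – Kantorovich Theorem – Simplified Newton method – Lower bound

## 1. Introduction

A backsolve with a factorized Jacobian is usually much cheaper than the factorization, and interior point codes therefore use each factorization several times [4]. Potra [13] gave this practice a quantitative basis by means of the Kantorovich Theorem. His outer iteration lowers the path parameter until the Kantorovich measure of the current point reaches a level $\kappa_2$. His inner iteration brings the measure back to a level $\kappa_1$. He bounds the number $\mathcal N(\kappa_1,\kappa_2)$ of Newton steps needed for this, each with its own factorization, and the number $\mathcal S(\kappa_1,\kappa_2)$ of simplified Newton steps, which share one factorization. Both bounds require $\kappa_2<1/2$, and this confines the outer iteration to short steps.

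We ask how far these results can be improved if the inner iteration may be any method and $\kappa_2$ may be large. Let $\mathcal B_k(\kappa_1,\kappa_2)$ be the least worst-case number of backsolves of a deterministic inner iteration with $k$ factorizations, in the black-box model of Section 2. We prove that
$$\mathcal B_k(\kappa_1,\kappa_2)=\Theta(\kappa_2G),\qquad G:=(\kappa_2\log\kappa_2)^{1/(2^{k+1}-1)},\tag{1.1}$$
whenever
$$0<\kappa_1\le\tfrac12,\qquad \kappa_0\le\kappa_2\le\tfrac12\sqrt n,\qquad 1\le k\le\log_2\log_2\kappa_2 .\tag{1.2}$$
Here $\kappa_0$ is a sufficiently large absolute constant, and the constants in (1.1) depend only on $\kappa_1$. In particular, the best possible substitute for $\mathcal S$ grows like $\kappa_2^{4/3}\log^{1/3}\kappa_2$. The count falls to $O(\kappa_2)$ with about $\log_2\log_2\kappa_2$ factorizations, and this number is optimal up to an additive constant.

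Consider a reduction of the path parameter by a constant factor. The short steps of [13] use $O(\sqrt n)$ factorizations and backsolves. Karmarkar's partial updating [7] replaces the factorizations by $O(n)$ rank-one corrections. Quasi-Newton steps are analyzed in [5], and the reuse of factorizations in splitting methods is discussed in [12]. The closest work is that of Jiang, Kyng and Zöcklein [6], who recenter a linear program after a long step with one matrix inversion and $\widetilde O(n^2)$ further operations. Their method works with an explicit projection matrix, which would take $n$ backsolves to form.

Lower bounds such as [1, 14] concern the trajectories of path following methods, whereas our methods need not follow any trajectory. Lower bounds for matrix-vector algorithms for linear systems are proved in [2, 3, 15], but they do not allow refactorization. We know of no earlier version of either half of (1.1).

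Several ingredients are borrowed. The fixed point equation of Section 3 is the Peaceman–Rachford form [9] of the centering equation. It is used in [6], together with an $l_1$-bound on its solution and an inequality of the type (3.3). Treating a few components exactly is in the spirit of [7]. Our adversary is a resisting oracle in the sense of [11], and it freezes large components as in discrepancy theory [10]. Its new feature is that the unresolved part of the problem is moved to fresh components after each factorization.

The lower bounds concern a single inner iteration, not a whole run of an interior point method. For $k\ge2$ they are proved only for deterministic methods without transposed solves. We make no claim about arithmetic complexity.

Section 2 describes the problem and the model, and Section 3 the algorithm. Section 4 contains the lemmas from which (1.1) is deduced in Section 5. Section 6 treats randomized methods with one factorization.

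Products, quotients, inequalities and scalar functions of vectors are taken componentwise. The vector of ones is $e$, and $1_B$ is the indicator vector of an index set $B$. The space of vectors supported on $H$ is $\mathbb R^H$, and $P_V$ is the orthogonal projector onto $V$. Unmarked norms are Euclidean, and $\log$ is the natural logarithm.

## 2. The linear complementarity problem

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z=(x,s)\ge0$ with $xs=0$ and $Qx+Rs=b$. It is *monotone* if $Qu+Rw=0$ implies $u^Tw\ge0$, and *skew-symmetric* if it implies $u^Tw=0$. We consider monotone problems for which
$$\mathcal F^0=\{z>0:\ Qx+Rs=b\}$$
is nonempty. Put
$$F_\tau(z)=\begin{bmatrix}xs-\tau e\\ Qx+Rs-b\end{bmatrix},\qquad F'(z)=\begin{bmatrix}\operatorname{diag}s&\operatorname{diag}x\\ Q&R\end{bmatrix}.$$
The Jacobian $F'(z)$ is nonsingular for every $z>0$. For $\tau>0$ the operator $F_\tau$ has a unique positive zero $z(\tau)=(x(\tau),s(\tau))$; see [8, 13]. The local norm and the Kantorovich measure of [13] are
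$$\|(u,w)\|_z^2=\big\|u\sqrt{s/x}\big\|^2+\big\|w\sqrt{x/s}\big\|^2,\qquad \kappa(z,\tau)=\frac{\|F'(z)^{-1}F_\tau(z)\|_z}{\sqrt{\min xs}} .$$

By [13, Lemma 2], the number $\|F'(z)^{-1}(a,0)\|_z$ lies between $2^{-1/2}\|a/\sqrt{xs}\|$ and $\|a/\sqrt{xs}\|$, and it equals the latter in the skew-symmetric case. For $z\in\mathcal F^0$, $v=\sqrt{xs/\tau}$ and $\nu=\min v$, this gives
$$\frac{\|v-1/v\|}{\sqrt2\,\nu}\le\kappa(z,\tau)\le\frac{\|v-1/v\|}{\nu},\tag{2.1}$$
with equality on the right in the skew-symmetric case.

If $\kappa=\kappa(z,\tau)\le1/2$, the Kantorovich Theorem [13, Theorem 1 and Lemma 1] provides a zero $z^*$ of $F_\tau$ with
$$\|z^*-z\|_z\le(1-\sqrt{1-2\kappa})\sqrt{\min xs}.$$
Hence $\|x^*/x-e\|^2+\|s^*/s-e\|^2\le4\kappa^2\le1$. This zero is nonnegative, so it is $z(\tau)$. Thus
$$\kappa(z,\tau)\le\tfrac12\quad\Longrightarrow\quad\|x(\tau)/x-e\|\le2\kappa(z,\tau).\tag{2.2}$$

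**The model.** An *inner iteration with $k$ factorizations* receives $z\in\mathcal F^0$ and $\tau$ with $\kappa(z,\tau)\le\kappa_2$. It must return $\hat z\in\mathcal F^0$ with $\kappa(\hat z,\tau)\le\kappa_1$. It consists of $k$ phases, subject to the following rules.

1. Each phase begins with the choice of a point $\bar z>0$ at which the Jacobian is factorized. This point need not be feasible or close to the central path.
2. During a phase the method may request $F'(\bar z)^{-1}f$ for any $f$ and any $\bar z$ chosen so far. It may also request products $Qu+Rw$. Each request counts as one *backsolve*.
3. The method has no other access to $Q,R,b$. All other computation is exact and free.

We denote by $\mathcal B_k(\kappa_1,\kappa_2)$ the least number of backsolves with which a deterministic method succeeds on all monotone problems of dimension $n$. Dividing $x,s,b$ by $\sqrt\tau$, we assume in the analysis of the inner iteration that $\tau=1$, and we write $x^*=x(1)$.

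## 3. The inner iteration

Fix $\bar x>0$ and factorize $F'(\bar x,1/\bar x)$. For $y\in\mathbb R^n$, solve
$$u/\bar x+\bar xw=2y,\qquad Qu+Rw=0,$$
and put $Cy=(u/\bar x-\bar xw)/2$. A product with the matrix $C$ costs one backsolve. Since $\|y\|^2-\|Cy\|^2=u^Tw$, we have $\|C\|\le1$.

Introduce coordinates $(p,r)$ by
$$x/\bar x=p+r,\qquad \bar xs=p-r,$$
and let $(p^0,r^0)$ be the coordinates of the given feasible point. The equation $Qx+Rs=b$ becomes $r=r^0+C(p-p^0)$. The positive solutions of $xs=e$ are described by $p=\phi(r):=\sqrt{1+r^2}$. Therefore $z(1)$ corresponds to the fixed point $r^*$ of
$$T(r)=r^0+C(\phi(r)-p^0).\tag{3.1}$$

We measure the distance to $x^*$ by the convex function
$$\Psi(x)=\sum_i\Big(\frac{x_i}{x_i^*}+\frac{x_i^*}{x_i}-2\Big),\qquad x>0,$$
which does not depend on $\bar x$. With $x[r]:=\bar x(\phi(r)+r)$, direct calculation gives
$$\Psi(x[r])=2\sum_i\big(\phi(r_i)\phi(r_i^*)-r_ir_i^*-1\big)=\|r-r^*\|^2-\|\phi(r)-\phi(r^*)\|^2 .\tag{3.2}$$
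In particular $\Psi(\bar x)=2e^T(\phi(r^*)-e)$, and
$$\|T(r)-r^*\|^2\le\|r-r^*\|^2-\Psi(x[r]).\tag{3.3}$$

The map $T$ contracts poorly in the components where $|r_i|$ is large. We shall solve for these components exactly.

**Lemma 1.** *For every index set $H$ and every $c\in\mathbb R^n$ there is a unique $r$ such that $r_i=c_i$ for $i\notin H$ and $T(r)_i=r_i$ for $i\in H$. It depends continuously on $c$.*

*Proof.* Keep $r_i=c_i$ outside $H$. By (3.3),
$$\|(T(r)-r^*)_H\|^2\le\|(r-r^*)_H\|^2+\|c-r^*\|^2-\Psi(x[r]).$$
Since $\Psi(x[r])\to\infty$ as $\|r\|\to\infty$, we have $(r-T(r))_H^T(r-r^*)_H>0$ when $r_H$ lies on a large sphere about $r_H^*$. Brouwer's theorem gives a solution. It is unique because $|\phi'|<1$ and $\|C\|\le1$. For the same reason the Jacobian of the system is nonsingular, and continuity follows from the implicit function theorem. □

One phase of our method runs as follows.

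**ALGORITHM 1**

> Given $\bar x>0$ and $K\ge1$, factorize $F'(\bar x,1/\bar x)$;
>
> Set $c\leftarrow0$, $H\leftarrow\emptyset$, $t\leftarrow0$;
>
> **repeat**
>
> > Compute the vector $r$ of Lemma 1 and set $d\leftarrow T(r)-r$;
> >
> > Find the largest $\gamma\in(0,1]$ with $\|c+\gamma d\|_\infty\le K$;
> >
> > Set $c\leftarrow c+\gamma d$, $\ t\leftarrow t+\gamma$, $\ H\leftarrow\{i:|c_i|=K\}$;
> >
> > Compute the columns of $C$ whose indices have just entered $H$;
>
> **until** a stopping test is met.

The stopping tests are given in Lemmas 2 and 3. Since $d_H=0$, the step $\gamma$ is well defined and no index leaves $H$.

We have $T(r)=T(c)+C(\phi(r)-\phi(c))$, and $\phi(r)-\phi(c)\in\mathbb R^H$. So after one backsolve for $T(c)$, the system of Lemma 1 is an explicit system of order $|H|$, and its solution also yields $d$. Every pass with $\gamma<1$ enlarges $H$. Hence the number of backsolves used so far is at most
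$$t+2|H|.\tag{3.4}$$

## 4. Some technical results

We first analyze Algorithm 1.

**Lemma 2.** *Let $\Psi(\bar x)\le\beta^2$. Then $|H|\le6\beta^2/K$ throughout Algorithm 1. If $1\le J\le\beta^2$, one factorization and at most $14J$ backsolves produce $\bar x^+>0$ with $\Psi(\bar x^+)\le(2\beta^2/J)^2$.*

*Proof.* Since $d_H=0$ and $r=c$ outside $H$, inequality (3.3) says that $\|c+d-r^*\|^2\le\|c-r^*\|^2-\Psi(x[r])$. By convexity,
$$\|c+\gamma d-r^*\|^2\le\|c-r^*\|^2-\gamma\Psi(x[r]).\tag{4.1}$$
Put $g=\phi(r^*)-e$. Then $e^Tg\le\beta^2/2$ and $|r^*|\le g+\sqrt{2g}$. Summing (4.1) over the passes, we get
$$\|c\|^2+\sum\gamma\Psi(x[r])\le2c^Tr^*\le K\beta^2+2\beta\|c\|\le3K\beta^2+\tfrac12\|c\|^2 .$$
The first claim follows because $\|c\|^2\ge K^2|H|$.

For the second claim take $K=\beta^2/J$, stop as soon as $t\ge J$, and set $\bar x^+=t^{-1}\sum\gamma\,x[r]$. By convexity, $\Psi(\bar x^+)\le3K\beta^2/J=3\beta^4/J^2$. By (3.4), the cost is at most $J+1+12J$. □

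**Lemma 3.** *Let $\Psi(\bar x)\le\beta^2$ with $\beta\ge2$. One factorization and $O((\beta^4\log\beta)^{1/3})$ backsolves produce $\hat z\in\mathcal F^0$ with $\kappa(\hat z,1)\le\kappa_1$. The constant depends only on $\kappa_1\in(0,1/2]$.*

*Proof.* In each pass let $\hat z$ have the coordinates $(\phi(r),T(r))$. It satisfies the linear equations. Stop when $\|\hat x\hat s-e\|\le\kappa_1/2$. Then $\hat z>0$, and (2.1) gives
$$\kappa(\hat z,1)\le\|\hat x\hat s-e\|/\min\hat x\hat s\le\kappa_1 .$$

We claim that the test is met when $\Psi(x[r])\le\epsilon:=(\kappa_1/(80\beta^4))^2$. Let $\psi_i$ be the $i$th term of $\Psi(x[r])$. The identity $\phi(a)^2\phi(a')^2-(1+aa')^2=(a-a')^2$ and (3.2) imply
$$(r_i-r_i^*)^2\le\phi(r_i)\phi(r_i^*)\,\psi_i.\tag{4.2}$$
As $\psi_i\le1$, the ratio $x[r]_i/x_i^*$ lies in $[1/3,3]$, so $\phi(r_i)\le3\phi(r_i^*)\le3\beta^2$. Hence $\|d\|\le2\|r-r^*\|\le4\beta^2\sqrt\epsilon$, and
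$$\|\hat x\hat s-e\|=\|d(2r+d)\|\le40\beta^4\sqrt\epsilon=\kappa_1/2 .$$

It remains to bound the time $t$. Put $a_i=\max(|r_i^*|-K,0)$ and
$$\Phi=\sum_{i\notin H}\big[(c_i-r_i^*)^2-a_i^2\big].$$
The terms are nonnegative, so by (4.1) each pass decreases $\Phi$ by at least $\gamma\Psi(x[r])$. For $i\notin H$ we have $r_i=c_i$, $|c_i-r_i^*|\le a_i+2K$ and $\phi(r_i^*)\le a_i+\phi(K)$. Moreover,
$$1-\frac{a_i^2}{(a_i+2K)^2}\le\frac{4K}{a_i+K}\le\frac{4\phi(K)}{a_i+\phi(K)} .$$
Together with (4.2), this bounds the $i$th term of $\Phi$ by $4\phi(K)^2\psi_i$. Thus $\Phi\le L\Psi(x[r])$ with $L=8K^2$.

While $\Psi(x[r])>\epsilon$, each pass therefore multiplies $\Phi+L\epsilon$ by at most $1-\gamma/(2L)$. Initially $\Phi\le L\beta^2$. So the algorithm stops with $t\le1+2L\log(1+\beta^2/\epsilon)$. By (3.4) and Lemma 2 it uses $O(K^2\log\beta+\beta^2/K)$ backsolves. Take $K=(\beta^2/\log\beta)^{1/3}$. □

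We turn to the tools for the lower bound. For $\|C\|\le1$ and $v=\nu e>0$, consider
$$Q=I-C,\qquad R=-(I+C),\qquad b=Qv+Rv,\qquad z=(v,v).\tag{4.3}$$
This problem is monotone, and it is skew-symmetric if $C$ is orthogonal. For $\bar x=e$ the map (3.1) is $T(r)=C(\phi(r)-v)$.

Write the unknowns of a backsolve at any $\bar z>0$ as $u=\pi+\pi'$ and $w=\pi-\pi'$. Then $Qu+Rw=2(\pi'-C\pi)$. So the answer is determined by the pair $(\pi,C\pi)$, where $\pi$ is the unique solution of
$$\pi=\Lambda C\pi+f,\qquad\Lambda=\operatorname{diag}\frac{\bar x-\bar s}{\bar x+\bar s},\tag{4.4}$$
and $f$ is known to the method. Note that $\|\Lambda\|<1$. A product $Qu+Rw$ is the case $\Lambda=0$. We call $(\Lambda,f)$ a *query*.

The adversary builds an orthogonal matrix $C$ gradually. A *state* consists of a subspace $V$, an index set $H$, and a linear isometry $C$ of $V$ into $\mathbb R^H$. Let $c$ vanish on $H$. Lemma 1, applied to (4.3) with the matrix $CP_V$, gives a unique solution $r(c)$ of
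$$r=c+CP_V(\phi(r)-v).$$
Put $\rho(c)=(I-P_V)(\phi(r(c))-v)$. We call $\|\rho(0)\|$ the *residual* of the state. We also need the continuous function
$$\Delta(c):=\|\rho(c)\|^2-\|c\|^2=\|\phi(r(c))-v\|^2-\|r(c)\|^2=n+\|v\|^2-2\nu\,e^T\phi(r(c)).\tag{4.5}$$
The last expression shows that $\Delta(c)\to-\infty$ as $\|c\|\to\infty$.

**Lemma 4.** *If $\tilde r=c+CP_V(\tilde p-v)$ and $\tilde p\ge|\tilde r|$, then*
$$\|\rho(c)-(I-P_V)(\tilde p-v)\|\le\big\|e-\sqrt{\tilde p^2-\tilde r^2}\,\big\| .$$
*In particular, $\|\rho(1_B)\|\ge\|\rho(0)\|-\sqrt{|B|}$ for every $B$ disjoint from $H$.*

*Proof.* Let $r=r(c)$ and $p=\phi(r)$. Since $C$ is an isometry on $V$, the square of the left side equals $\|p-\tilde p\|^2-\|r-\tilde r\|^2$. Now use $p^2-r^2=e$ and
$$p\tilde p-r\tilde r\ge\sqrt{p^2-r^2}\sqrt{\tilde p^2-\tilde r^2}.$$
For the last claim take $\tilde p=\phi(r(0))$ and $\tilde r=r(0)+1_B$. □

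The next lemma describes the adversary's play during one phase. It spends the residual on about $40N$ large components, where $|\phi'|$ is close to $1$. A perturbation can travel through these components with little damping, one step ahead of the queries.

**Lemma 5.** *Let $N\ge1$ be an integer. Consider a state with residual at least $\beta$ and with at least $\beta^2/9$ indices outside $H$. Suppose that*
$$K:=\frac{\beta^2}{1000N}\ge1,\qquad 0<\eta\le\tfrac12\min(K,\beta).$$
*Let at most $2^N$ diagonal matrices $\Lambda$ with $\|\Lambda\|<1$ be given. Then the state can be extended so as to answer any $N'\le N$ adaptive queries with these matrices, provided that $\dim V+1+N'\le2N$. The extension adds at most $1+N'$ dimensions to $V$ and at most $\beta^2/9$ indices to $H$. Its residual is at least*
$$\eta\exp\Big(-\frac N{2K^2}\Big)-\frac{2\eta^2\sqrt N}{K^2}.\tag{4.6}$$

*Proof.* *Step 1: choosing the components.* Take $B$ disjoint from $H$ with $|B|=\lfloor\beta^2/9\rfloor$. By Lemma 4,
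$$\Delta(1_B)\ge\tfrac49\beta^2-\tfrac19\beta^2\ge\eta^2 .$$
Let $g^0=\phi(1_B)-e=(\sqrt2-1)1_B$. Since $\beta^2\ge1000$, we have $e^Tg^0\ge\beta^2/25=40NK$. Let $g$ be a vertex of the nonempty polytope
$$\{g\in\mathbb R^B:\ 0\le g\le K,\ \ P_Vg=P_Vg^0,\ \ e^Tg=e^Tg^0\}.$$
At most $\dim V+1\le2N$ components of $g$ lie strictly between $0$ and $K$. So $S=\{i:g_i=K\}$ has at least $38N$ elements.

Choose a diagonal matrix $\Sigma$ with entries $\pm1$ such that, for each given $\Lambda$, at least $8N$ indices $i\in S$ satisfy $\Sigma_{ii}\Lambda_{ii}\le0$. Such a matrix exists: by Hoeffding's inequality, random signs fail for a fixed $\Lambda$ with probability at most $\exp(-|S|/8)<2^{-N}$.

*Step 2: making them large.* Put $c=\Sigma\sqrt{g^2+2g}$, so that $\phi(c)=e+g$. The equations of the polytope imply that $r(c)$ and $r(1_B)$ agree on $H$ and, by (4.5), that $\Delta(c)=\Delta(1_B)$. By continuity there is a multiple $a=tc$, with $t\ge1$, such that $\Delta(a)=\eta^2$. Thus $\|\rho(a)\|^2=\|a\|^2+\eta^2$.

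Put $r=r(a)$. Choose a unit vector $u\perp V$ with $u^T\rho(a)=\|a\|$. Add $u$ to $V$, define $Cu=a/\|a\|$, and add $B$ to $H$. In the new state,
$$r=CP_V(\phi(r)-v),\qquad\|(I-P_V)(\phi(r)-v)\|=\eta .$$
On $S$ we have $r_i=\Sigma_{ii}K'$ for a common value $K'\ge K$. Put $\lambda=K'/\phi(K')$.

*Step 3: answering the queries.* We maintain a vector $h\in\mathbb R^S$, initially zero, such that
$$\tilde r=r+h,\qquad\tilde p=\phi(r)+\lambda\Sigma h\qquad\text{satisfy}\qquad\tilde r=CP_V(\tilde p-v).\tag{4.7}$$
With $\tilde\rho=(I-P_V)(\tilde p-v)$, we also maintain, after $j$ queries,
$$\lambda^j\eta\le\|\tilde\rho\|\le\eta,\qquad h\in CV,\qquad\|h\|^2\le j\eta^2,\qquad\|h\|_\infty\le2\eta .\tag{4.8}$$

Let $(\Lambda,f)$ be the next query. Since $\|\Lambda\|<1$, there is $\pi_0\in V$ such that $f_0:=f+\Lambda C\pi_0-\pi_0$ is orthogonal to $V$. If $f_0=0$, then $\pi_0$ answers the query and nothing changes.

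Otherwise consider the indices $i\in S$ with $\Sigma_{ii}\Lambda_{ii}\le0$ and $|h_i|\le\eta$. By (4.8) there are at least $7N$ of them. Choose a unit vector $y$ supported on these indices such that
$$y\perp CV,\qquad\Sigma y\perp V,\ \tilde\rho,\ f_0,\qquad\Lambda y\perp V,\ f_0 .$$
This is possible because there are at most $3\dim V+3\le6N$ linear conditions. Put
$$\gamma=\frac{\|f_0\|}{\sqrt{1-\|\Lambda y\|^2}},\qquad u=\frac{f_0}\gamma+\Lambda y .$$
Then $u$ is a unit vector orthogonal to $V$. Add it to $V$ and define $Cu=y$. The vector $\pi=\pi_0+\gamma u$ solves (4.4), so the query is answered.

By the choice of the support of $y$, we have $u^T\Sigma y=y^T\Lambda\Sigma y\le0$. Hence
$$\xi:=\frac{u^T\tilde\rho}{1-\lambda u^T\Sigma y}\qquad\text{satisfies}\qquad|\xi|\le\|\tilde\rho\|\le\eta .$$
Replace $h$ by $h+\xi y$. The part of $\tilde p-v$ in the old space $V$ is unchanged. The remaining part becomes $\tilde\rho+\xi\lambda\Sigma y$, whose component along $u$ is $\xi$. So (4.7) is preserved.

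The new value of $\|\tilde\rho\|^2$ is $\|\tilde\rho\|^2-(1-\lambda^2)\xi^2$, which gives the first part of (4.8). The other parts follow from $y\perp h$, $|\xi|\le\eta$ and the choice of the support.

*Step 4: the final residual.* A direct calculation gives $\tilde p^2-\tilde r^2=e-h^2/\phi(K')^2$. Since $\|h\|_\infty\le K$, we have $\tilde p\ge|\tilde r|$. Lemma 4 shows that the residual is at least
$$\|\tilde\rho\|-\frac{\|h^2\|}{K^2}\ge\lambda^N\eta-\frac{2\eta^2\sqrt N}{K^2}.$$
Finally, $\lambda\ge(1+K^{-2})^{-1/2}\ge\exp(-1/(2K^2))$. □

## 5. Optimal complexity

Throughout this section (1.2) holds and $G$ is given by (1.1).

**Theorem 1.** *There is a deterministic inner iteration with $k$ factorizations and $O(\kappa_2G)$ backsolves. Its first factorization is that of $F'(z)$. The constant depends only on $\kappa_1$.*

*Proof.* Start with $\bar x=\sqrt{x/s}$. Then $F'(\bar x,1/\bar x)$ differs from $F'(z)$ by a scaling of rows. We have $p^0=v=\sqrt{xs}$ and $r^0=0$. The inequality $\|r^*\|\le\|\phi(r^*)-v\|$ can be written as
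$$2v^T(\phi(r^*)-e)\le\|v-e\|^2 .$$
Since $\|v-e\|\le\|v-1/v\|$, (2.1) gives $\Psi(\bar x)\le2\nu\kappa_2^2$. If $\nu\ge2$, then (2.1) would give $\kappa_2\ge3\sqrt n/(4\sqrt2)>\sqrt n/2$. Hence $\nu<2$ and $\Psi(\bar x)\le(2\kappa_2)^2$.

Put
$$N=\kappa_2G,\qquad\beta_j=2^{1-j}NG^{-2^j},\qquad J_j=2^{4-j}N .$$
Then $\beta_0=2\kappa_2$ and $\beta_j=2\beta_{j-1}^2/J_j$. For $j\le k-1$ we have $G^{2^j-1}\le(\kappa_2\log\kappa_2)^{1/4}\le\sqrt{\kappa_2}$ and $2^j\le\sqrt{\kappa_2}$. Therefore $1\le J_j\le\beta_{j-1}^2$ for $1\le j\le k-1$.

Apply Lemma 2 with $J=J_j$ in the phases $j=1,\dots,k-1$. This costs $O(N)$ backsolves in total. It leaves a point with $\Psi\le\beta^2$, where $\beta:=2NG^{-2^{k-1}}$ lies in $[2,2\kappa_2]$. Since
$$\beta^4\log\kappa_2=16N^3\,G^{1-2^{k+1}}\kappa_2\log\kappa_2=16N^3,$$
Lemma 3 completes the last phase with $O(N)$ backsolves. □

**Theorem 2.** *Let $N=\lfloor\kappa_2G/128000\rfloor$. Every deterministic inner iteration with $k$ phases and at most $N$ backsolves fails on some skew-symmetric HLCP of dimension $n$ whose starting point lies on the central path. This remains true if up to $N$ Jacobians are factorized at the beginning of each phase.*

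*Proof.* Use (4.3) with $\theta=\kappa_2/\sqrt n$ and $\nu=(1-\theta)^{-1/2}$. For every orthogonal $C$ the point $z$ is central, and $\kappa(z,1)=\theta\sqrt n=\kappa_2$ by (2.1). The initial state, with $V=\{0\}$ and $H=\emptyset$, has residual $\|v-e\|\ge\kappa_2/2$. Define
$$\beta_0=\frac{\kappa_2}2,\qquad K_j=\frac{\beta_{j-1}^2}{1000N},\qquad\beta_j=\frac14\min(K_j,\beta_{j-1}).$$

The numbers $a_j=\beta_jG^{2^j}/(4000N)$ satisfy
$$a_0\ge16,\qquad a_j=\min\big(a_{j-1}^2,\ a_{j-1}G^{2^{j-1}}/4\big).$$
Thus $a_1\ge4$ and $a_2\ge1$. The bound on $k$ gives $G\ge\sqrt2$, so $G^{2^{j-1}}\ge4$ for $j\ge3$. Hence $a_j\ge1$ for all $j$, and $K_j\ge16000NG^{-2^j}$. As $N\ge\kappa_2G/256000$, it follows that $K_j^2/N\ge1000\,\kappa_2G^{1-2^{j+1}}$. Consequently
$$K_j^2\ge1000N\quad(j<k),\qquad K_k^2\ge\frac{1000N}{\log\kappa_2}.\tag{5.1}$$

At the beginning of phase $j$, after the method has chosen its points, we apply Lemma 5 with $\beta=\beta_{j-1}$. The given matrices are $\Lambda=0$ and those of all points chosen so far. For large $\kappa_0$ there are at most $kN+1\le2^N$ of them, and $\dim V\le N+k\le2N$ throughout. Fresh indices are always available, because $\sum_j\beta_j^2/9\le\kappa_2^2\le n/4$.

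For $j<k$ take $\eta=2\beta_j$. By (5.1), the bound (4.6) is at least
$$\eta\big(\exp(-1/2000)-\sqrt N/K_j\big)\ge\beta_j .$$
For $j=k$ take $\eta=\kappa_2^{1/8}$. This is admissible for large $\kappa_0$, by (5.1) and $\beta_{k-1}^2=1000NK_k$. The final residual is then at least
$$\kappa_2^{1/8-1/2000}-\frac{\kappa_2^{1/4}\log\kappa_2}{500\sqrt N}\ge4 .$$

Let $\hat z$ be the output, and let $B$ consist of three indices outside $H$. By Lemma 4 we have $\Delta(1_B)>0$, so $\Delta(t1_B)=0$ for some $t\ge1$. Since $\phi$ is even, $\rho:=\rho(t1_B)=\rho(-t1_B)$. Moreover $\|\rho\|=\|t1_B\|$. We can therefore extend $C$ to two orthogonal matrices $C^\pm$ with $C^\pm\rho=\pm t1_B$.

Both matrices are consistent with all the answers, so the method returns $\hat z$ for both. Their central points correspond to $r(\pm t1_B)$. On $B$ they have $x_i^*=\zeta^{\pm1}$, where $\zeta=\phi(t)+t\ge1+\sqrt2$.

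Suppose that the method succeeds on both problems. Then (2.2) for $C^+$ gives $\hat x_i\ge\zeta/2$ on $B$. Now (2.2) for $C^-$ gives
$$1\ge3(1-2/\zeta^2)^2>1.2,$$
a contradiction. □

The two theorems prove (1.1). Since $\zeta^2>4$, the proof also shows that $N$ backsolves do not suffice to approximate every component of $x^*$ within a factor of two.

**Corollary 1.** *Fix $\kappa_1\in(0,1/2]$. Suppose that a deterministic method receives $z(\tau)$ and must return $\hat z\in\mathcal F^0$ with $\kappa(\hat z,\tau/2)\le\kappa_1$. As $n\to\infty$, the optimal number of backsolves is:*

1. *$\Theta(n^{2/3}\log^{1/3}n)$ with one factorization;*
2. *$\Theta(n^{4/7}\log^{1/7}n)$ with two factorizations;*
3. *$\Theta(n^{8/15}\log^{1/15}n)$ with three factorizations.*

*To achieve $O(\sqrt n)$ backsolves, $\log_2\log_2n$ factorizations are sufficient and $\log_2\log_2n-O(1)$ are necessary.*

*Proof.* Take $\kappa_2=\sqrt n/2$. By (2.1), $\kappa(z(\tau),\tau/2)\le\kappa_2$, and the instances of Theorem 2 have $\theta=1/2$. For $k=\lfloor\log_2\log_2\kappa_2\rfloor$ we have $G\le16$. For smaller $k$, the relation $G=O(1)$ forces $2^k=\Omega(\log n)$. □

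## 6. Randomized methods with one factorization

The adversary of Section 4 relies on the method being deterministic. For the setting of the simplified Newton method, where only $F'(z)$ is factorized, we now remove this restriction. We identify $\mathbb C^m$ with $\mathbb R^{2m}$. The next proof uses the hidden random matrix technique of [2, 3], with a logarithmic potential.

**Lemma 6.** *Let $m\ge8$ be a multiple of $4$, and let $0<\lambda<1$ with $m(1-\lambda^2)\ge1$. Let $w\in\mathbb C^m$ be a unit vector, $U$ a Haar distributed unitary matrix, and $h=(I-\lambda U)^{-1}w$. Then $\mathbb E\|h\|^2\le m$. If $\hat h$ is computed from fewer than $m/4$ adaptive products with $U$ or $U^*$, then with probability at least $0.9$,*
$$\|\hat h-h\|\ge\exp(-21)\,\lambda^{10m}\sqrt m .$$

*Proof.* Multiplying $U$ by a random phase shows that $\mathbb E\|h\|^2=\sum_j\lambda^{2j}\le m$. We shall repeatedly use Jensen's formula: if $\varphi$ is holomorphic near the closed unit disc, the mean of $\log|\varphi|$ on the unit circle is at least $\log|\varphi(0)|$, with equality if $\varphi$ has no zeros in the disc.

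We may fix the random choices of the method and assume that after $j$ products $U$ is known on a subspace $V_j$ of dimension $j$. Conditionally, $U:V_j^\perp\to(UV_j)^\perp$ is Haar distributed. The next product reveals a relation $Uu=y$ between unit vectors $u\perp V_j$ and $y\perp UV_j$. One of them is chosen, and the other is uniformly distributed.

The projection $h_j$ of $h$ onto $V_j^\perp$ satisfies
$$h_j=w_j+E_jUh_j,$$
where $w_j\in V_j^\perp$ and $E_j:(UV_j)^\perp\to V_j^\perp$ are known. Indeed, $w_0=w$ and $E_0=\lambda I$. Eliminating the component along $u$ gives, with $t=u^*E_jy$,
$$w_{j+1}=Lw_j,\qquad E_{j+1}=LE_j|_{y^\perp},\qquad L=I+\frac{(E_jy-u)u^*}{1-t}.$$
For $a\perp y$ we have $E_{j+1}a+\sigma u=E_j(a+\sigma y)$ with a suitable scalar $\sigma$. By induction, $\|E_j\|\le\lambda$.

Averaging over the phase of the uniformly distributed vector gives $\mathbb E\log|1-t|=0$. The Schur complement formula gives $|\det E_{j+1}|=|\det(E_j-uy^*)|/|1-t|$. By Jensen's formula and induction,
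$$\mathbb E\log|\det E_j|\ge-\ell,\qquad\ell:=m\log(1/\lambda).$$

Let $q=m-j>2$. We claim that, conditionally on the first $j$ products,
$$\mathbb E\log\|w_{j+1}\|\ge\log\|w_j\|-\frac{1-\log|\det E_j|}{q-2}.\tag{6.1}$$
By homogeneity let $\|w_j\|=1$, and put $\alpha=|u^*w_j|^2$. We have
$$(1-t)w_{j+1}=\big(w_j-(u^*w_j)u\big)+(u^*w_j)E_jy-(u^*E_jy)w_j .$$

Suppose first that $u$ is uniform. The inner product of the right side with $w_j$ is $1-\alpha$ plus a term linear in $u^*$. Hence $\mathbb E\log\|w_{j+1}\|\ge\mathbb E\log(1-\alpha)=-1/(q-1)$.

Suppose next that $y$ is uniform. Let $\Pi$ project onto a $(q-2)$-dimensional subspace of $V_j^\perp$ orthogonal to $u$ and $w_j$. For some linear form $l$,
$$|1-t|^2\|w_{j+1}\|^2\ge(1-\alpha)|1+l(y)|^2+\alpha\|\Pi E_jy\|^2 .$$
Concavity of the logarithm, Jensen's formula and $\|\Pi E_jy\|\le1$ give $\mathbb E\log\|w_{j+1}\|\ge\mathbb E\log\|\Pi E_jy\|$. Since $E_j$ is a contraction, the $q-2$ nonzero singular values $\sigma_i$ of $\Pi E_j$ have product at least $|\det E_j|$. In the corresponding coordinates put $Y=\sum_{i\le q-2}|y_i|^2$, which has the Beta$(q-2,2)$ distribution. By concavity,
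$$\mathbb E\log\|\Pi E_jy\|^2\ge\mathbb E\log Y+\mathbb E\sum_{i\le q-2}\frac{|y_i|^2}{Y}\log\sigma_i^2\ge-\frac1{q-1}-\frac1{q-2}+\frac{2\log|\det E_j|}{q-2}.$$
This proves (6.1). Consequently $\mathbb E\log\|w_j\|\ge-(1+\ell)$ for $j<m/2$.

Append products so that $\hat h\in V_{m/4}$. For $m/4\le j<m/2$, continue with the products $Uu_j$, where $u_j=w_j/\|w_j\|$. We have $u_j^*h=u_j^*(I-E_jU)^{-1}w_j$. Multiplying the unknown part of $U$ by a random phase gives
$$\mathbb E\log|u_j^*h|\ge\mathbb E\log\|w_j\|\ge-(1+\ell).$$

Let $X$ be the mean of the $m/4$ numbers $|u_j^*h|^2$. Then $\mathbb E\log X\ge-2(1+\ell)$ and $\mathbb EX\le4$. So the positive part of $\log X$ has expectation at most $\log5<2$, and its negative part has expectation at most $4+2\ell$. By Markov's inequality, $X\ge\exp(-40-20\ell)$ with probability at least $0.9$. Finally, $\|\hat h-h\|^2\ge mX/4$, because the $u_j$ are orthonormal and orthogonal to $\hat h$. □

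Consider the linear program $\min\{v^Tx:\ Ax=Av,\ x\ge0\}$. Its optimality conditions form the skew-symmetric HLCP with $Q=A^T(AA^T)^{-1}A$, $R=I-Q$ and $b=v$.

**Theorem 3.** *Let $\kappa_0\le\kappa_2\le\sqrt n/2$. There is a distribution of such linear programs in $n$ variables, with a central starting point $z=(v,v)$ and $\kappa(z,1)=\kappa_2$, that has the following property. Suppose that a randomized method uses at most $10^{-3}(\kappa_2^4\log\kappa_2)^{1/3}$ operations, each a product with $A$, $A^T$ or $[Q\ R]$, or a backsolve with $F'(z)$ or $F'(z)^T$. Then it finds $\hat z\in\mathcal F^0$ with $\kappa(\hat z,1)\le1/2$ with probability at most $1/5$.*

*Proof.* Take $v=\nu e$ as in Theorem 2. Let $m$ be the largest multiple of $4$ not exceeding $(\kappa_2^4\log\kappa_2)^{1/3}/100$, and put
$$K=\frac{\kappa_2^2}{48m},\qquad\lambda=\frac{K^2-1}{K^2+1},\qquad a=(K+K^{-1})m^{-1/3}.$$
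For large $\kappa_0$ we have $K\ge2$, $\kappa_2\le m<n/8$, $m(1-\lambda^2)\ge m/K^2\ge1$, and
$$\lambda^{10m}\ge\exp(-40m/K^2)\ge\kappa_2^{-1/10}.\tag{6.2}$$

*The programs.* For $f,g\in\mathbb R^{2m}$ write $[f,g]=(f,-f,g,-g,0)\in\mathbb R^n$. Let $x^\circ$ equal $K$ on the first $4m$ indices, $1/K$ on the set $B$ of the next $4m$ indices, and a positive constant on the rest. Since $8mK=\kappa_2^2/6\le n(\nu-1)^2/\nu$, the constant can be chosen so that
$$\sum_i(x_i^\circ+1/x_i^\circ-2)=n(\nu-1)^2/\nu .$$
With $d=x^\circ-v$, this says that $d^T(1/x^\circ-v)=0$.

Let $U$ be Haar distributed, and let $w$ be an independent uniform unit vector, which we disclose to the method. Let $\mathcal E$ be the space of all vectors $td+[f,g]$ with $t\in\mathbb R$. The matrix $A$ has two groups of rows. The first is an orthonormal basis of $\mathcal E^\perp$. The second represents the map that vanishes on $\mathcal E^\perp$ and sends
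$$td+[f,g]\ \longmapsto\ (I-U)f+(I+U)g-taw .$$

Then $AA^T$ is block diagonal, with blocks $I$ and $2I+a^2ww^T/\|d\|^2$. Neither $AA^T$ nor $Av$ depends on $U$. Since $x=s=\nu e$, a backsolve with $F'(z)$ or $F'(z)^T$ takes one product with the projector $Q$. So each permitted operation costs at most two products with $U$ or $U^T$, and the method makes fewer than $m/4$ of these.

*An approximate center.* Define $y$ by
$$(K+K^{-1})^2(I-\lambda U)(I-\lambda U^T)y=aw .$$
The matrix on the left equals $K^2(I-U)(I-U^T)+K^{-2}(I+U)(I+U^T)$. Put
$$\delta_1=K(I-U^T)y,\qquad\delta_2=K^{-1}(I+U^T)y,\qquad\delta=[\delta_1,\delta_2].$$
With $h$ as in Lemma 6,
$$\delta_1+\delta_2=m^{-1/3}h,\qquad\|\delta\|^2=2a\,w^Ty=2m^{-2/3}\|h\|^2 .\tag{6.3}$$
Set
$$\tilde x=x^\circ(e+\delta),\qquad\tilde s=\frac{e-\delta-\chi1_B}{x^\circ},\qquad\chi=\frac{\|\delta\|^2}{4m(\nu K-1)} .$$

The definition of $y$ gives $A\tilde x=Av$. A vector $td+[f,g]$ in the kernel of $A$ has inner products $0$, $t\|\delta\|^2$ and $-t\|\delta\|^2$ with $1/x^\circ-v$, $\delta/x^\circ$ and $\chi1_B/x^\circ$, respectively. So $\tilde s-v$ is orthogonal to this kernel, and $\tilde z$ satisfies the linear equations.

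The distributions of $\delta_1$ and $\delta_2$ are unitarily invariant. A uniform unit vector $\omega\in\mathbb R^{2m}$ has $\mathbb E\|\omega^2\|^2\le3/(2m)$. Hence, by (6.3) and Lemma 6,
$$\mathbb E\|\delta^2\|\le\sqrt{3/m}\ \mathbb E\big(\|\delta_1\|^2+\|\delta_2\|^2\big)\le\sqrt3\,m^{-1/6}.$$
So $\|\delta^2\|\le0.01$ with probability at least $0.9$. Assume that this event occurs. Then $\|\delta\|_\infty\le0.1$ and $\|\chi1_B\|\le\|\delta\|^2/\sqrt{4m}\le\sqrt2\|\delta^2\|$. Therefore
$$\|\tilde x\tilde s-e\|=\|\delta^2+\chi(e+\delta)1_B\|\le0.03 .$$
Thus $\tilde z\in\mathcal F^0$, and (2.1) and (2.2) give $\|x^*/\tilde x-e\|\le0.1$.

*The reduction.* If the method succeeds, then $\|x^*/\hat x-e\|\le1$. As $x^*\ge0.81x^\circ$, we obtain $\|x^\circ/\hat x-x^\circ/\tilde x\|\le1.4$. Also $\|x^\circ/\tilde x-(e-\delta)\|\le0.02$. So $e-x^\circ/\hat x$ approximates $\delta$ within distance $2$.

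By (6.3), $m^{-1/3}h$ is the image of $\delta$ under a fixed linear map of norm one. The output therefore yields $\hat h$ with $\|\hat h-h\|\le2m^{1/3}$. By (6.2) and Lemma 6, for large $\kappa_0$ such an estimate is obtained with probability at most $0.1$. Adding the probability that $\|\delta^2\|>0.01$ completes the proof. □

Together with Theorem 1 for $k=1$, this shows that with a single factorization at the current point, randomization and transposed solves save at most a constant factor, even for linear programs.
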